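\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{A linearly convergent gradient projection algorithm\\ for Lagrangians of 3-uniform hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient projection algorithm of Chang, Xiao and Zhang for the Lagrangian of a uniform hypergraph converges at a rate governed by an unknown {\L}ojasiewicz exponent. We remove this exponent for $3$-uniform hypergraphs. With one trust-region step added to each iteration, the algorithm converges linearly to a critical point for every $3$-uniform hypergraph and every starting point, with no nondegeneracy assumption. Without that step, the errors after $c$ iterations are $O(c^{-3})$ in value and $O(c^{-1})$ in distance whenever the limit is a local maximizer, and both orders are attained. Examples with $n$ vertices show that the error in distance can be as large as $c^{-2^{-\Omega(n)}}$ outside these settings: for the original algorithm at saddle points of $3$-uniform hypergraphs, and for both algorithms at a unique global maximizer in every uniformity $r\ge4$.
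\end{abstract}

\section{Introduction}

Maximizing the edge polynomial of a hypergraph over a simplex is a basic step in Tur\'an-type problems \cite{FR84} and in hypergraph clustering \cite{BP13}. This paper is about the speed of local algorithms for that problem.

Let $G=(V,E)$ be an $r$-graph, so that $V=\{1,\dots,n\}$ and $E$ is a nonempty family of $r$-element subsets of $V$. Write $\one$ for the vector of ones and $\Delta=\{x\in\R^n_+:\one^Tx=1\}$. The Lagrangian of $G$ is
\begin{equation}\label{Lagr}
 \lambda(G)=\max_{x\in\Delta}f(x),\qquad f(x)=\sum_{e\in E}\prod_{i\in e}x_i .
\end{equation}
For $r=2$ it is determined by the clique number \cite{MS65}. For $r\ge3$ it is much less well understood. For instance, the conjecture of Frankl and F\"uredi on the largest Lagrangian with a given number of edges fails for $r\ge4$ \cite{GLM20}.

Chang, Xiao and Zhang \cite{CXZ} apply a gradient projection algorithm (GPA) to \eqref{Lagr}. Their main result \cite[Theorems 3.6 and 3.7]{CXZ} says that the iterates $x_c$ converge to a critical point $x_*$, at a rate that depends on a {\L}ojasiewicz exponent $\theta\in[1/2,1)$. The rate is linear if $\theta=1/2$, and otherwise
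\begin{equation}\label{oldrate}
 f(x_*)-f(x_c)=O\big(c^{-\frac1{2\theta-1}}\big),\qquad
 \|x_c-x_*\|=O\big(c^{-\frac{1-\theta}{2\theta-1}}\big).
\end{equation}
The value of $\theta$ is left open. For $r=2$, linear convergence follows from the work of Luo and Tseng \cite{LT93}; see also \cite{LP18}. For $r\ge3$ one can use effective {\L}ojasiewicz inequalities \cite{DK05,BM22}, but the resulting powers of $c$ are exponentially small in $n$. Second-order methods are known to converge fast under an error bound, a Polyak--{\L}ojasiewicz inequality, or a sufficiently small exponent \cite{YZS19,RB23,ZWL18}. Adaptive step sizes give nearly linear convergence under fourth-order growth \cite{DDJ24}. All of these are assumptions on the instance. Closest to our approach is the work of Ahmadi and Zhang \cite{AZ22}, who showed that local minima and second-order points of unconstrained cubics have a special structure and can be found by semidefinite programming.

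We prove three results.
\begin{enumerate}
\item We add a curvature step to GPA and call the result GPA-C. For every $3$-graph and every starting point, GPA-C converges \emph{linearly} (Theorem~\ref{thm:linear}). The limit may be degenerate or non-isolated, and strict complementarity may fail.
\item If GPA itself converges to a local maximizer of a $3$-graph, then \eqref{oldrate} holds with $\theta=2/3$, whatever $n$ is (Theorem~\ref{thm:gpa}). This covers every run that computes $\lambda(G)$. A $3$-graph with six vertices shows that the rates are optimal.
\item The hypotheses are needed (Theorem~\ref{thm:slow}). GPA can approach a saddle point of a $3$-graph as slowly as $c^{-2^{-\Omega(n)}}$. For $r\ge4$, both algorithms can be this slow at a unique global maximizer, from an open set of starting points.
\end{enumerate}
As in \cite{CXZ}, the constants depend on the instance and the limit need not be a global maximizer. We also correct the form of the {\L}ojasiewicz inequality used in \cite{CXZ} (Remark~\ref{rem:gap}). For hypergraphs of bounded degree and any uniformity, we bound the exponent at local maximizers independently of $n$ (Proposition~\ref{prop:sparse}).

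The algorithms are described in Section~2 and analyzed in Section~3. Section~4 treats particular families of hypergraphs, and Section~5 concludes.

\section{Gradient projection method with a curvature step}

Norms are Euclidean and $\pi_\Delta$ is the projection onto $\Delta$. Fix $M$ such that $\|\nabla^2f\|\le M$ on $\Delta$. The curvature step maximizes the quadratic model of $f$ over an ellipsoid that fits inside the simplex.

\begin{Def}[Model gain]
For $x\in\Delta$ and $\delta>0$, let $W$ be the diagonal matrix with entries $\min\{x_i,\delta\}$, and put
\begin{gather*}
 \El(x,\delta)=\{Wz:\ \|z\|\le1,\ \one^TWz=0\},\qquad
 q_x(d)=\nabla f(x)^Td+\tfrac12d^T\nabla^2f(x)d,\\
 \Gamma(x,\delta)=\max\{q_x(d):d\in\El(x,\delta)\}.
\end{gather*}
\end{Def}

If $d\in\El(x,\delta)$, then $\|d\|\le\delta$ and $x\pm d\in\Delta$. Ellipsoids of this kind come from affine scaling methods \cite{Ye92,CL96}. In the variable $z$, computing $\Gamma$ is an ordinary trust-region subproblem of dimension $|\supp x|-1$. It reduces to one symmetric eigenvalue decomposition and a scalar equation \cite{MS83}.

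Near a degenerate point, the cubic remainder can be much larger than $q_x(d)$. For $r=3$ it can be cancelled by using two trial points.

\begin{Lem}\label{lem:two}
Let $r=3$. Then $\max\{f(x+d/2),f(x-d)\}\ge f(x)+q_x(d)/3$ for all $x$ and $d$.
\end{Lem}
\begin{proof}
Taylor's formula gives $8[f(x+d/2)-f(x)]+[f(x-d)-f(x)]=3q_x(d)$.
\end{proof}

\begin{algorithm}[ht]
\caption{Gradient projection with a curvature step (GPA-C).}\label{alg}
\begin{algorithmic}[1]
\STATE Fix $0<\underline\alpha\le\overline\alpha$, $\beta\in(0,1)$, $\eta\in(0,1/2]$, $x_0\in\Delta$, and $\delta_0=1$.
\FOR{$c=0,1,2,\dots$}
\STATE Pick any $\alpha_c\in[\underline\alpha,\overline\alpha]$. Put $\hat x_c=\pi_\Delta(x_c+\alpha_c\nabla f(x_c))$ and $g_c=\hat x_c-x_c$.
\STATE Put $y_c=x_c+\rho_cg_c$, with the largest $\rho_c\in\{1,\beta,\beta^2,\dots\}$ for which $f(y_c)-f(x_c)\ge\eta\rho_cg_c^T\nabla f(x_c)$.
\STATE Find $d_c\in\El(y_c,\delta_c)$ with $q_{y_c}(d_c)\ge\frac12\Gamma(y_c,\delta_c)$. Let $z_c$ maximize $f$ on $\{y_c+d_c/2,\ y_c-d_c\}$.
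\STATE If $f(z_c)-f(y_c)\ge\delta_c^4$, put $x_{c+1}=z_c$ and $\delta_{c+1}=\delta_c$ (\emph{success}). Otherwise put $x_{c+1}=y_c$ and $\delta_{c+1}=\delta_c/2$ (\emph{failure}).
\ENDFOR
\end{algorithmic}
\end{algorithm}

Replacing Steps 5 and 6 of Algorithm~\ref{alg} by $x_{c+1}=y_c$ gives the GPA of \cite{CXZ}. Step~3 allows the safeguarded Barzilai--Borwein steps used there. The rule in Step~6 is modeled on direct search with sufficient decrease \cite{KLT03}.

\section{Convergence analysis}

A point $x\in\Delta$ is \emph{critical} if $\pi_\Delta(x+\alpha\nabla f(x))=x$ for some, and hence all, $\alpha>0$. By Euler's identity this means that $\partial_if(x)\le rf(x)$ for all $i$, with equality on $\supp x$. We measure the gradient within the face of $x$ by
\[
 s(x)=\max\{\nabla f(x)^Td:\ \|d\|\le1,\ \one^Td=0,\ \supp d\subseteq\supp x\}.
\]
For sequences, $a\lesssim b$ means $a\le Cb$ with a positive constant $C$; here $a$ may be negative. For positive sequences, $a\gg b$ means $b/a\to0$. The first lemma collects standard estimates, most of which appear in \cite[Section 3]{CXZ}.

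\begin{Lem}\label{lem:basic}
In both algorithms $\rho_c$ is bounded away from zero, and $a_c=f(y_c)-f(x_c)$ satisfies
\[
 \|g_c\|^2\lesssim a_c,\qquad f(\hat x_c)-f(x_c)\lesssim a_c,\qquad s(\hat x_c)^2\lesssim a_c .
\]
The values $f(x_c)$ are nondecreasing, and every limit point of $\{x_c\}$ is critical.
\end{Lem}
\begin{proof}
The projection inequality gives $\|g_c\|^2\le\alpha_cg_c^T\nabla f(x_c)$. Hence, for $\rho\in[0,1]$,
\begin{equation}\label{taylor}
 \big|f(x_c+\rho g_c)-f(x_c)-\rho g_c^T\nabla f(x_c)\big|\le\tfrac12M\alpha_c\rho^2g_c^T\nabla f(x_c).
\end{equation}
So $\rho_c\ge\min\{1,2\beta(1-\eta)/(M\overline\alpha)\}$ and $g_c^T\nabla f(x_c)\lesssim a_c$. The first two estimates follow. The vector $\alpha_c\nabla f(x_c)-g_c$ is normal to $\Delta$ at $\hat x_c$, so it is orthogonal to every $d$ in the definition of $s(\hat x_c)$. Thus $s(\hat x_c)\le(1/\underline\alpha+M)\|g_c\|$. Finally, $0\le a_c\le f(x_{c+1})-f(x_c)$ and $f$ is bounded, so $g_c\to0$. Continuity of $\pi_\Delta$ gives the last claim.
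\end{proof}

The next lemma separates the scales of a convergent sequence. It is a form of the Frenet frame of a sequence; compare \cite{CM15}. From here to the end of Section~\ref{sec:ineq} we suppress the sequence index.

\begin{Lem}\label{lem:scales}
Let $x$ be a sequence in $\Delta\setminus\{x_*\}$ converging to $x_*$, and let $U$ be a neighborhood of $x_*$. Along a subsequence, there are fixed points $v_j=x_*+u_j\in\Delta\cap U$ and positive sequences $1\gg\eps_1\gg\dots\gg\eps_k$ such that
\[
 x=x_*+\sum_{j=1}^k\eps_ju_j,\qquad \eps_j|(u_j)_i|\le x_i\quad\text{for all }i,j .
\]
\end{Lem}
\begin{proof}
Along a subsequence, $(x-x_*)/\|x-x_*\|$ tends to a unit vector $w_1$, and $\tau_1=w_1^T(x-x_*)$ is positive. The remainder $x-x_*-\tau_1w_1$ is $o(\tau_1)$ and orthogonal to $w_1$. Stop if it vanishes along a subsequence, and otherwise repeat the procedure with it. We end with $x=x_*+\sum_{j\le k}\tau_jw_j$, where $1\gg\tau_1\gg\dots\gg\tau_k$ and $\one^Tw_j=0$.

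Since $x_i\ge0$, the first nonzero number among $(x_*)_i,(w_1)_i,\dots,(w_k)_i$, if there is one, is positive. So for a small fixed $\kappa>0$, the vectors $u_j=\sum_{l\le j}\kappa^lw_l$ satisfy $x_*+u_j\in\Delta\cap U$. Take $\eps_j=\kappa^{-j}\tau_j-\kappa^{-j-1}\tau_{j+1}$, with $\tau_{k+1}=0$. Then $x=\eps_0x_*+\sum_{j\ge1}\eps_jv_j$, where $\eps_0=1-\sum_{j\ge1}\eps_j\to1$. Eventually $x_i\ge\eps_j(x_*+v_j)_i\ge\eps_j|(u_j)_i|$.
\end{proof}

\subsection{Inequalities of {\L}ojasiewicz type for 3-graphs}\label{sec:ineq}

The key result bounds the distance to a level of $f$ in terms of the quadratic model. It makes no assumption on the critical points at that level.

\begin{Thm}[Second-order inequality]\label{thm:key}
Let $r=3$ and $f_*\in\R$. There are $C,\mu_0>0$ such that, for all $x\in\Delta$ and $\delta>0$,
\[
 f_*-f(x)\le\mu_0\ \text{ and }\ \Gamma(x,\delta)\le6\delta^4\quad\Longrightarrow\quad f_*-f(x)\le C\delta^4 .
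\]
\end{Thm}
\begin{proof}
Suppose not. Then there are sequences $x$ and $\delta$ with $\Gamma(x,\delta)\le6\delta^4$ and $1\gg f_*-f(x)\gg\delta^4$. In particular $\delta\to0$. We may assume $x\to x_*$, where $f(x_*)=f_*$. Apply Lemma~\ref{lem:scales}, and put
\[
 P(t)=f_*-f\Big(x_*+\sum_{j=1}^kt_ju_j\Big),\qquad \eps=(\eps_1,\dots,\eps_k).
\]
This is a fixed polynomial of degree at most three, and
\begin{equation}\label{contra}
 P(0)=0,\qquad P(\eps)\gg\delta^4 .
\end{equation}
Write $b=\nabla P(\eps)$, $H=\nabla^2P(\eps)$ and $\psi(d)=b^Td+\frac12d^THd$.

Call a sequence $d$ in $\R^k$ \emph{admissible} if $d_j=O(\min\{\eps_j,\delta\})$ for all $j$. For such $d$, the $i$th entry of $\sum_jd_ju_j$ is $O(\min\{x_i,\delta\})$ by Lemma~\ref{lem:scales}. So $\sum_jd_ju_j=Kd'$ with a constant $K\ge1$ and $\pm d'\in\El(x,\delta)$. Since $-\psi(d)=q_x(Kd')\le K^2\max\{q_x(d'),q_x(-d')\}$, we obtain
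\begin{equation}\label{model}
 -\psi(d)\lesssim\delta^4\qquad\text{for every admissible }d .
\end{equation}
Applying this to $d$ and $-d$ gives
\begin{equation}\label{model2}
 |b^Td|\le\tfrac12d^THd+O(\delta^4)\qquad\text{for every admissible }d .
\end{equation}
We show that \eqref{contra} and \eqref{model} are incompatible.

\emph{Step 1: we may assume that $\eps_j\ge\delta^2$ for all $j$.}
Along a subsequence, the set of $j$ with $\eps_j<\delta^2$ is fixed. Let $w$ agree with $\eps$ on this set and vanish elsewhere. Then $w$ is admissible and $w=O(\delta^2)$. By \eqref{model2}, $b^Tw=O(\delta^4)$, and so $P(\eps-w)=P(\eps)+O(\delta^4)$. In particular $w\ne\eps$.

Let $P_3$ be the cubic part of $P$, and let $\tilde\psi$ be defined like $\psi$ at the point $\eps-w$. For admissible $d$,
\[
 \tilde\psi(d)=\psi(d-w)+[P_3(d-w)-P_3(d)]+[P(\eps)-P(\eps-w)]=\psi(d-w)+O(\delta^4),
\]
because $d=O(\delta)$. Also $d-w$ is admissible. So \eqref{contra} and \eqref{model} remain true after we set the variables in the support of $w$ to zero and discard them.

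\emph{Step 2: two estimates.}
Let $e_1,\dots,e_k$ be the standard basis. By Step 1, each $\delta^2e_j$ is admissible, so \eqref{model2} gives
\begin{equation}\label{bsmall}
 b=O(\delta^2).
\end{equation}
For admissible $d$, it also gives $-(d\pm\delta^2e_j)^TH(d\pm\delta^2e_j)\lesssim\delta^4$. As $H$ is bounded, this says that $2\delta^2|(Hd)_j|\le d^THd+O(\delta^4)$. Therefore
\begin{equation}\label{kernel}
 d\text{ admissible and }d^THd\lesssim\delta^4\quad\Longrightarrow\quad Hd=O(\delta^2).
\end{equation}

\emph{Step 3: the large scales span a space of critical points.}
Along a subsequence there is $\ell\in\{0,\dots,k\}$ such that $\eps_j\gg\delta$ for $j\le\ell$ and $\eps_j=O(\delta)$ for $j>\ell$. Let $U_l$ be the span of $e_1,\dots,e_l$. We prove by induction that $\nabla P$ vanishes on $U_l$ for $0\le l\le\ell$. Then $P$ vanishes there too. The case $l=0$ follows from \eqref{bsmall}.

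Let $\Tt$ be the constant third derivative of $P$, viewed as a symmetric bilinear map into $\R^k$. If $P$ and $\nabla P$ vanish at $\eps-h$, then Taylor's formula at $\eps$ gives
\begin{equation}\label{ident}
 \tfrac12\Tt(h,h)=Hh-b,\qquad P(\eps)=\tfrac23b^Th-\tfrac16h^THh .
\end{equation}
The second identity comes from using the first to eliminate the cubic term in $P(\eps-h)=0$.

Let $1\le l\le\ell$ and assume the claim for $l-1$. Then \eqref{ident} applies to
\[
 h=\sum_{j\ge l}\eps_je_j=\eps_l(e_l+o(1)).
\]
Since $P(\eps)>0$, we have $h^THh\le4b^Th$. Put $\tau=\delta/\eps_l$, which tends to zero. The sequence $d=\tau h$ is admissible, and \eqref{model2} gives
\[
 d^THd\le4\tau\,b^Td\le2\tau\,d^THd+O(\delta^4).
\]
So $d^THd\lesssim\delta^4$, and \eqref{kernel} yields $Hh=O(\delta\eps_l)$. By \eqref{bsmall} and \eqref{ident}, also $\Tt(h,h)=O(\delta\eps_l)$. Divide these two relations by $\eps_l$ and $\eps_l^2$ respectively, and pass to the limit. This gives the exact equations
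\[
 \nabla^2P(0)e_l=0,\qquad \Tt(e_l,e_l)=0 .
\]
Hence $e_l^THe_l=e_l^T\nabla^2P(0)e_l+\eps^T\Tt(e_l,e_l)=0$. Now \eqref{kernel}, applied to the admissible sequence $\delta e_l$, shows that
\[
 \sum_{j=1}^k\eps_j\Tt(e_j,e_l)=He_l=O(\delta).
\]
The first nonzero term of this sum dominates the others, and $\eps_j\gg\delta$ for $j\le l$. So $\Tt(e_j,e_l)=0$ for all $j\le l$. It follows that $\nabla^2P(t)e_l=0$ for $t\in U_l$, so $\nabla P$ is constant on each line in $U_l$ parallel to $e_l$. Each such line meets $U_{l-1}$. This completes the induction.

\emph{Step 4: conclusion.}
By Step 3, \eqref{ident} applies to $h=\sum_{j>\ell}\eps_je_j$, which is admissible. It gives
\[
 P(\eps)=-\tfrac43\psi(-h/2)\lesssim\delta^4,
\]
contrary to \eqref{contra}.
\end{proof}

For GPA we need a first-order inequality.

\begin{Def}
A point $x_*\in\Delta$ \emph{has exponent} $\theta\in[1/2,1)$ if, for some $C$ and all $x\in\Delta$ near $x_*$,
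\begin{equation}\label{Loj}
 f(x_*)-f(x)\le C\,s(x)^{1/\theta}.
\end{equation}
\end{Def}

D'Acunto and Kurdyka \cite{DK05} proved that a polynomial $P$ of degree at most $r$ in $l$ variables, with $P(0)=0$, satisfies $|P|^{\theta}\le C\|\nabla P\|$ near $0$ with $1/(1-\theta)=r(3r-3)^{l-1}$. If $x$ is near $x_*$, then the face of $x$ contains $x_*$, and $s(x)$ is the norm of the gradient of $f$ on the affine hull of that face. So, on faces with at most $j$ vertices, \eqref{Loj} holds with
\begin{equation}\label{DK}
 \theta=1-1/R(j),\qquad R(j)=r(3r-3)^{j-2}.
\end{equation}
In particular every point has exponent $1-1/R(n)$.

\begin{Rem}\label{rem:gap}
Theorem 3.4 of \cite{CXZ} states \eqref{Loj} with the residual $\|\pi_\Delta(x+\nabla f(x))-x\|$ in place of $s(x)$. That version can fail on the boundary. Take $f=x_1x_2x_3$ on four vertices, $x_*=(\frac13,\frac13,\frac13,0)$ and $x=(\frac{1-t}3,\frac{1-t}3,\frac{1-t}3,t)$. For small $t>0$ the projection is $x_*$. The residual and $f(x_*)-f(x)$ then both have order $t$, so no $\theta<1$ works. Lemma~\ref{lem:rate} below shows that the convergence statements of \cite{CXZ} hold when the exponent is defined by \eqref{Loj}.
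\end{Rem}

Say that $x_*$ \emph{has a cubic segment} if there are $v\in\Delta$ and $\kappa>0$ with $f(x_*+t(v-x_*))=f(x_*)-\kappa t^3$ for all $t$.

\begin{Thm}[First-order inequality]\label{thm:23}
Let $r=3$. Every local maximizer $x_*$ of $f$ on $\Delta$ has exponent $2/3$. If it has no cubic segment, then it has exponent $1/2$.
\end{Thm}
\begin{proof}
Put $f_*=f(x_*)$. It suffices to show that every sequence $x\to x_*$ in $\Delta$ with $f(x)<f_*$ has a subsequence along which \eqref{Loj} holds. Apply Lemma~\ref{lem:scales} with a ball $U$ such that $f\le f_*$ on $\Delta\cap U$. Put $v_0=x_*$ and $\eps_0=1-\sum_{j\ge1}\eps_j$. The cubic form
\[
 P(t_0,\dots,t_k)=f_*\Big(\sum_jt_j\Big)^3-f\Big(\sum_jt_jv_j\Big)=\sum_{i\le j\le l}p_{ijl}t_it_jt_l
\]
is nonnegative on $\R^{k+1}_+$, and $P(\eps)=f_*-f(x)$. Let $\mu$ be the largest of the numbers $|p_{ijl}|\eps_i\eps_j\eps_l$. Then $f_*-f(x)\lesssim\mu$.

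We claim that every negative term of $P(\eps)$ is $o(\mu)$. No $p_{iii}$ is negative. For the other cases, let $i<j$ and set to zero all variables that do not occur in the term.
\begin{itemize}
\item If $p_{iij}<0$, then $p_{iii}\ne0$. If $p_{ijj}<0$, then $p_{iii}\ne0$ or $p_{iij}\ne0$. Otherwise $P<0$ for $t_i=1$ and small $t_j>0$.
\item If $p_{ijl}<0$ with $j<l$, then one of $p_{iii},p_{iij},p_{iil},p_{ijj}$ is nonzero. Otherwise $P$ equals $t_it_l(p_{ijl}t_j+p_{ill}t_l)$ plus terms free of $t_i$. This is negative for $t_j=1$, small $t_l>0$ and then large $t_i$.
\end{itemize}
In each case the monomial that we found, evaluated at $\eps$, is $\gg$ the monomial of the negative term. This proves the claim.

Along a subsequence, then, $\mu=p_{ijl}\eps_i\eps_j\eps_l$ for fixed $i\le j\le l$. Here $l\ge1$ because $p_{000}=0$. The claim gives $\eps_l\partial_lP(\eps)\ge(1-o(1))\mu$, while $\partial_0P(\eps)=O(\mu)$ because $\eps_0\to1$. Since $\supp u_l\subseteq\supp x$,
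\begin{equation}\label{slope}
 s(x)\gtrsim|\nabla f(x)^Tu_l|=|\partial_lP(\eps)-\partial_0P(\eps)|\gtrsim\mu/\eps_l .
\end{equation}
As $\eps_l^3\lesssim\mu$, we get $s(x)\gtrsim\mu^{2/3}$. This proves the first assertion.

Now restrict $P$ to the variables $t_0,t_i,t_j,t_l$. The restriction is nonzero. If it does not involve $t_0$, then some convex combination $v$ of $v_i,v_j,v_l$ gives a cubic segment. If it does involve $t_0$, then $\eps_l^2\lesssim\mu$, and \eqref{slope} gives $s(x)\gtrsim\mu^{1/2}$.
\end{proof}

\subsection{Convergence rate}

Write $f_*=\lim_c f(x_c)$ and $\xi_c=f_*-f(x_c)$. The following is our main theorem.

\begin{Thm}\label{thm:linear}
For every $3$-graph and every $x_0\in\Delta$, the iterates of GPA-C converge to a critical point $x_*$, and there are $\gamma>0$ and $\mu\in(0,1)$ such that
\[
 \|x_c-x_*\|\le\gamma\mu^c,\qquad 0\le f(x_*)-f(x_c)\le\gamma\mu^{4c}\qquad\text{for all }c .
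\]
Moreover $u^T\nabla^2f(x_*)u\le0$ whenever $\one^Tu=0$ and $\supp u\subseteq\supp x_*$.
\end{Thm}
\begin{proof}
Since $f$ is bounded, only finitely many successes occur with a given radius. So there are infinitely many failures $c_0<c_1<\cdots$, and $\delta_{c_j}=2^{-j}$. At a failure, Lemma~\ref{lem:two} gives
\begin{equation}\label{fail}
 \Gamma(y_c,\delta_c)\le2q_{y_c}(d_c)\le6\big(f(z_c)-f(y_c)\big)<6\delta_c^4 ,
\end{equation}
and $x_{c+1}=y_c$. By Theorem~\ref{thm:key}, $\xi_{c_j+1}\le C\,16^{-j}$ for all large $j$, and hence for all $j$ after enlarging $C$. Every iteration strictly between $c_j$ and $c_{j+1}$ increases $f$ by at least $16^{-j-1}$. Therefore
\[
 c_{j+1}-c_j\le K:=16C+1 .
\]
If $c_j<c\le c_{j+1}$, then $j+1\ge(c-c_0)/K$ and $\xi_c\le C\,16^{-j}$. By Lemma~\ref{lem:basic},
\[
 \|x_{c+1}-x_c\|\le\|g_c\|+\delta_c\lesssim\xi_c^{1/2}+2^{-j}\lesssim2^{-j}.
\]
Summing the steps proves convergence and both estimates, with $\mu=2^{-1/K}$. The limit is critical by Lemma~\ref{lem:basic}.

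Let $u$ be as in the statement, with $\|u\|=1$. For large $c$ we have $\pm\delta_cu\in\El(y_c,\delta_c)$. At failures, \eqref{fail} then gives $u^T\nabla^2f(y_c)u\le12\delta_c^2$, and we pass to the limit.
\end{proof}

This proof and the results it uses require only that $\deg f\le3$. So Theorem~\ref{thm:linear} holds for weighted $3$-graphs, and indeed for every cubic polynomial on $\Delta$.

For GPA we use the argument of Attouch and Bolte \cite{AB09}, with \eqref{Loj} evaluated at the projected point $\hat x_c$. See \cite{BLPPR} for a related analysis of line search methods.

\begin{Lem}\label{lem:rate}
For every $r$-graph, the iterates of GPA converge to a critical point $x_*$. If $x_*$ has exponent $1/2$, the iterates and values converge linearly. If it has exponent $\theta>1/2$, then \eqref{oldrate} holds.
\end{Lem}
\begin{proof}
Here $a_c=\xi_c-\xi_{c+1}$. If some $\xi_c$ is zero, the sequence is eventually constant, so assume that all are positive. Let $\theta$ be any exponent shared by all limit points; one exists by \eqref{DK}. The set of limit points is compact, $f=f_*$ on it, and $\hat x_c$ approaches it. So \eqref{Loj} and Lemma~\ref{lem:basic} give, for large $c$,
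\[
 \xi_c=[f_*-f(\hat x_c)]+[f(\hat x_c)-f(x_c)]\lesssim a_c^{1/(2\theta)}+a_c\lesssim a_c^{1/(2\theta)} .
\]
Thus $\xi_c-\xi_{c+1}\ge\kappa\xi_c^{2\theta}$ with $\kappa>0$. For $\theta=1/2$ this is geometric decay. For $\theta>1/2$, convexity gives $\xi_{c+1}^{1-2\theta}-\xi_c^{1-2\theta}\ge(2\theta-1)\kappa$, so $\xi_c=O(c^{-1/(2\theta-1)})$. In both cases
\[
 \|x_{c+1}-x_c\|\lesssim a_c^{1/2}\lesssim a_c\,\xi_c^{-\theta}\lesssim\xi_c^{1-\theta}-\xi_{c+1}^{1-\theta}.
\]
So $x_c$ converges, and $\|x_c-x_*\|\lesssim\xi_c^{1-\theta}$. As $x_*$ is the only limit point, the argument applies with any exponent of $x_*$.
\end{proof}

\begin{Thm}\label{thm:gpa}
Suppose that GPA, applied to a $3$-graph, converges to a local maximizer $x_*$. Then
\[
 f(x_*)-f(x_c)=O(c^{-3}),\qquad\|x_c-x_*\|=O(c^{-1}).
\]
The convergence is linear if $x_*$ has no cubic segment. This is the case if $\partial_if(x_*)<3f(x_*)$ for all $i\notin\supp x_*$.
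\end{Thm}
\begin{proof}
The rates follow from Theorem~\ref{thm:23} and Lemma~\ref{lem:rate}. For the last sentence, suppose that $v$ gives a cubic segment. Then $0=\nabla f(x_*)^T(v-x_*)=\sum_iv_i(\partial_if(x_*)-3f(x_*))$, so $\supp v\subseteq\supp x_*$. The segment therefore extends within $\Delta$ to small $t<0$, where $f>f(x_*)$. This is a contradiction.
\end{proof}

At interior maximizers, the exponent $1/2$ can also be read off from the description of local minima of cubics in \cite[Theorem 3.1]{AZ22}.

\section{Examples}

\subsection{A toy example}

Delete one edge from the complete $3$-partite $3$-graph with parts of size two:
\[
 f=(x_1+x_4)(x_2+x_5)(x_3+x_6)-x_4x_5x_6 .
\]
Then $\lambda(G)=1/27$. Let $x(t)=(\frac13-t,\frac13-t,\frac13-t,t,t,t)$, so that $f(x(t))=1/27-t^3$. The first three partial derivatives at $x(t)$ equal $1/9$, and the other three equal $1/9-t^2$. If GPA starts at $x(t_0)$ with $0<t_0<\min\{1/3,1/\overline\alpha\}$, then $x_c=x(t_c)$ and
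\[
 t_{c+1}=t_c-\tfrac12\rho_c\alpha_ct_c^2 .
\]
So $1/t_{c+1}-1/t_c$ lies between two positive constants, and $t_c=\Theta(1/c)$. Both orders in Theorem~\ref{thm:gpa} are attained, for every choice of the $\alpha_c$.

\subsection{Nearly complete hypergraphs}

We now construct unweighted hypergraphs with very flat critical points. The flatness comes from repeated squaring, the classical source of large {\L}ojasiewicz exponents (see \cite{Ko99}). For $r=3$ we impose the equations by multipliers, as in \cite[Theorem 2.1]{AZ22}. Controlling a Lagrangian by staying close to a complete hypergraph is an idea used in \cite{LMR}.

\begin{Lem}\label{lem:flat}
Let $k$ be sufficiently large.
\begin{enumerate}
\item[(a)] For each $r\ge4$ there is an $r$-graph with $1500k+r-4$ vertices whose polynomial has a unique global maximizer $x_*$ on $\Delta$. It has full support, and in suitable analytic coordinates $(t,w)$ on $\Delta$ centered at $x_*$,
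\[
 f(x_*)-f=t^N+\|w\|^2,\qquad N=2^{k+1}.
\]
\item[(b)] There are a $3$-graph with at most $2500k$ vertices, an automorphism of it with fixed set $\Delta'\subseteq\Delta$, and a point $x_*\in\Delta'$ of full support such that, in suitable analytic coordinates $(t,w)$ on $\Delta'$ centered at $x_*$,
\[
 f(x_*)-f=t^N+B(w),\qquad N=2^k,
\]
where $B$ is a nondegenerate indefinite quadratic form.
\end{enumerate}
\end{Lem}
\begin{proof}
\emph{Construction.} First let $r\in\{3,4\}$, and put $p=500$. For $1\le i\le k$ and $j\in\mathbb Z_p$, take a part with one vertex of weight $y_{ij}$ and a part with two vertices of weights $a_{ij},b_{ij}$. Put $u_{ij}=a_{ij}-b_{ij}$. If $r=3$, take for each $i<k$ and each $j$ one more part with two vertices, and let $v_{ij}$ be the difference of their weights. Let $L$ be the number of parts and $\sigma\in\R^L$ the vector of their total weights. By homogeneity we may work with total weight $L$. Put
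\[
 Q_{ij}=y_{ij}u_{i+1,j}-u_{ij}u_{i,j+1},\qquad\text{where }u_{k+1,j}=0,
\]
and
\[
 F_3=\frac12\sum_{i<k}\sum_jv_{ij}Q_{ij}+\frac12\sum_jy_{kj}u_{kj}u_{k,j+1},\qquad
 F_4=\frac12\sum_{i\le k}\sum_jQ_{ij}Q_{i,j+2}.
\]
Start with the complete multipartite $r$-graph on these parts. Its polynomial is the elementary symmetric polynomial $S_r(\sigma)$. Each term of the expanded $F_r$ has the form $\pm\frac12m$, where the monomial $m$ involves $r$ distinct parts. Different terms involve different sets of parts. If $m^+$ is the product of the total weights of those parts, then $\frac12(m^+\pm m)$ is a sum of distinct edge monomials. Delete these edges.

If $r=4$, then for each $i$ and each unordered pair $j\ne l$ we also add
\[
 y_{ij}y_{il}(a_{ij}-a_{il})(b_{ij}-b_{il})
 =\tfrac14y_{ij}y_{il}\big[(a_{ij}+b_{ij}-a_{il}-b_{il})^2-(u_{ij}-u_{il})^2\big]
\]
to the polynomial. This inserts two new edges and deletes two edges that were still present. We obtain an $r$-graph with
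\[
 f=\Phi(\sigma)-F,\qquad\Phi=S_r+\Psi,
\]
where $F=F_3$ for $r=3$, and $F=F_4+\frac14\sum_i\sum_{\{j,l\}}y_{ij}y_{il}(u_{ij}-u_{il})^2$ for $r=4$. The form $\Psi(\sigma)$ has $O(1)$ coefficients, and each variable occurs in $O(1)$ of its monomials. Here and in the estimates involving $L$, constants do not depend on $k$. The shift $j\mapsto j+1$ is an automorphism and preserves $\Phi$.

\emph{The point $x_*$.} Write $\sigma=\one+h$ with $\one^Th=0$. Then
\begin{equation}\label{expand}
 S_r(\sigma)=\binom Lr-\frac12\binom{L-2}{r-2}\|h\|^2+\frac13\binom{L-3}{r-3}\sum_ih_i^3+\Big[\frac18\|h\|^4-\frac14\sum_ih_i^4\Big],
\end{equation}
where the bracket is present only for $r=4$. On the ball $\|h\|\le1/2$ we have $\Psi=O(L)$, $\|\nabla\Psi\|=O(\sqrt L)$ and $\|\nabla^2\Psi\|=O(1)$. So, as a function of $h$, $\Phi$ is strongly concave on this ball with modulus $\Omega(L)$, and its gradient at $h=0$ is $O(\sqrt L)$. For large $k$, its maximizer $\sigma_*$ on the ball is therefore interior and nondegenerate. It is unique, hence shift invariant, and
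\begin{equation}\label{concave}
 \Phi(\sigma_*)\ge\binom Lr-O(L),\qquad\Phi(\sigma_*)-\Phi(\sigma)\ge10\|\sigma-\sigma_*\|^2\quad\text{on the ball}.
\end{equation}
Let $x_*$ be the point with $\sigma=\sigma_*$ and all differences $u_{ij},v_{ij}$ zero.

\emph{Proof of (b).} On shift-invariant points we drop the index $j$. Then
\[
 F=\frac p2\Big(\sum_{i<k}v_iQ_i+y_ku_k^2\Big),\qquad Q_i=y_iu_{i+1}-u_i^2 .
\]
Use $\sigma,u_1,Q_1,\dots,Q_{k-1},v_1,\dots,v_{k-1}$ as local coordinates. In them,
\[
 y_ku_k^2=\phi(\sigma)u_1^N+\sum_{i<k}\chi_iQ_i,
\]
where $\phi>0$ and the $\chi_i$ are analytic, independent of the $v_i$, and zero at $x_*$. Replace $v_i$ by $v_i+\chi_i$, put $t=(p\phi/2)^{1/N}u_1$, and apply the Morse lemma to $\Phi$. This gives (b).

\emph{Proof of (a) for $r=4$.} Suppose $f(x)\ge f(x_*)$. Summing over ordered quadruples whose first two entries differ gives $24f(x)\le L^4-L^2\|x\|^2$. By \eqref{concave}, $\|h\|^2\le2\|x\|^2=O(L)$. Each vertex lies in $O(1)$ inserted edges, so $f(x)\le S_4(\sigma)+O(L+\|h\|^4)$. With \eqref{expand} and \eqref{concave}, this gives
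\[
 L^2\|h\|^2\lesssim L+L\|h\|^3+\|h\|^4\lesssim L+L^{3/2}\|h\|^2 .
\]
So $\|h\|\le1/2$ for large $k$. It remains to study this region, where $1/2\le y_{ij}\le3/2$ and $|u_{ij}|\le3/2$.

For $z\in\R^p$ with mean $\bar z$, put $\mathcal V(z)=\sum_j(z_j-\bar z)^2$. Then $\sum_{\{j,l\}}(z_j-z_l)^2=p\mathcal V(z)$ and $\sum_j(z_j-z_{j+2})^2\le4\mathcal V(z)$. Write $y_i=(y_{ij})_j$ and $u_i=(u_{ij})_j$. Changing the four factors of $Q_{ij}$ one at a time and using Cauchy--Schwarz, we get
\[
 \sum_j(Q_{ij}-Q_{i,j+2})^2\le36\big(\mathcal V(y_i)+\mathcal V(u_{i+1})+2\mathcal V(u_i)\big).
\]
Also $\sum_jQ_{ij}Q_{i,j+2}=\sum_jQ_{ij}^2-\frac12\sum_j(Q_{ij}-Q_{i,j+2})^2$. Hence
\[
 F\ge\Big(\frac p{16}-27\Big)\sum_i\mathcal V(u_i)+\frac12\sum_{i,j}Q_{ij}^2-9\sum_i\mathcal V(y_i).
\]
Since $\sigma_*$ is shift invariant, $\sum_i\mathcal V(y_i)\le\|\sigma-\sigma_*\|^2$. So \eqref{concave} gives
\begin{equation}\label{sos}
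 f(x_*)-f(x)\ge\|\sigma-\sigma_*\|^2+\sum_i\mathcal V(u_i)+\frac12\sum_{i,j}Q_{ij}^2 .
\end{equation}
If the right side vanishes, then each $u_i$ is a constant vector, and the equations $Q_{ij}=0$ for $i=k,k-1,\dots,1$ force $u=0$. Thus $x_*$ is the unique global maximizer.

Now fix $k$. Use as local coordinates $\tilde t=u_{1,0}$ and the vector $\tilde w$ formed by $\sigma-\sigma_*$, the differences $u_{ij}-u_{i0}$ for $j\ne0$, and the $Q_{i0}$ for $i<k$. Then $Q_{k0}=-\kappa\tilde t^{N/2}+O(\|\tilde w\|)$ with $\kappa>0$. By \eqref{sos}, $f(x_*)-f\gtrsim\|\tilde w\|^2+\tilde t^N$ near $x_*$. On the curve $\tilde w=0$ we have $f(x_*)-f=\frac p2\kappa^2\tilde t^N$.

So the Hessian of $f(x_*)-f$ is positive semidefinite of corank one, and the Morse lemma with a parameter gives $f(x_*)-f=\|w\|^2+\phi(t)$. The order of $\phi$ at zero is the least $N'$ with $f(x_*)-f\gtrsim\|x-x_*\|^{N'}$ near $x_*$. By the two estimates above, this is $N$. A change of the variable $t$ gives (a).

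\emph{Proof of (a) for $r>4$.} Add the same $r-4$ new vertices to every edge. Let their weights be $z_1,\dots,z_{r-4}$, and write the old weights as $z_0x'$, with $x'$ in the old simplex. The new polynomial is $f(x')\,z_0^4z_1\cdots z_{r-4}$. The monomial in $z$ has a unique maximizer on its simplex, which is interior and nondegenerate. Uniqueness and the normal form carry over, after absorbing this positive factor into $t$ and $w$.
\end{proof}

\begin{Thm}\label{thm:slow}
The hypergraphs of Lemma~\ref{lem:flat} have the following properties.
\begin{enumerate}
\item[(a)] Let $r\ge4$ and $N=2^{k+1}$. There is a nonempty open set of starting points in $\Delta$ from which both algorithms converge to the global maximizer $x_*$ and, for every choice of the $\alpha_c$,
\[
 \|x_c-x_*\|\gtrsim c^{-1/(N-2)}\ \text{ for GPA},\qquad\|x_c-x_*\|\gtrsim c^{-3/(N-4)}\ \text{ for GPA-C}.
\]
\item[(b)] Let $r=3$ and $N=2^k$. For each constant step $\alpha_c=\alpha<1/M$, there is a starting point from which GPA converges to the saddle point $x_*$ and $\|x_c-x_*\|\gtrsim c^{-1/(N-2)}$.
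\end{enumerate}
\end{Thm}
\begin{proof}
Near $x_*$ the inequality constraints are inactive. So $g_c$ is $\alpha_c$ times the gradient of $f$ on the hyperplane $\one^Tx=1$.

(a) Start where $\|w_0\|^2<t_0^N$ and $|t_0|$ is small. Since $x_*$ is the unique maximizer and the values increase, the iterates stay in a small neighborhood of $x_*$. This neighborhood contains no other critical point, so $x_c\to x_*$. Put $\omega=2$ for GPA and $\omega=4$ for GPA-C. Lemma~\ref{lem:basic} and Step~6 give $\kappa\in(0,1)$, independent of the starting point, with
\begin{equation}\label{twogains}
 \xi_c-\xi_{c+1}\ge\kappa|t_{c+1}-t_c|^\omega,\qquad\xi_c-\xi_{c+1}\ge\kappa\|w_c\|^2 .
\end{equation}
Call $c$ \emph{good} if $\|w_c\|^2\le t_c^N$. If $c$ is not good, then $\xi_{c+1}\le(1-\kappa/2)\xi_c$. For any $c$, let $a\le c$ be the last good index. Summing a geometric series gives
\[
 |t_c-t_a|\lesssim\sum_{a\le i<c}\xi_i^{1/\omega}\lesssim\xi_a^{1/\omega}\lesssim|t_a|^{N/\omega}.
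\]
For small $|t_0|$ it follows that $|t_c|\ge|t_a|/2$, and so $\xi_c\le2t_a^N\le2^{N+1}t_c^N$. Thus $\tau_c=\xi_c^{1/N}$ satisfies $|t_c|\le\tau_c\le4|t_c|$ for all $c$.

Let $\nu=(N-\omega)/(\omega-1)$. By \eqref{twogains} and H\"older's inequality, $|t_{a+l}-t_a|\lesssim l^{1-1/\omega}\tau_a^{N/\omega}$ for all $a,l$. So there is $\kappa'>0$ such that
\begin{equation}\label{stall}
 l\le\kappa'\tau_a^{-\nu}\quad\Longrightarrow\quad\tau_{a+l}\ge\tau_a/8 .
\end{equation}
For small $|t_0|$ this always applies to $l=1$. Given a large $c$, let $a\ge1$ be the first index with $\tau_a\le(\kappa'/c)^{1/\nu}$. Two uses of \eqref{stall} give
\[
 \tau_c\ge\tau_{a+c}\ge\tau_a/8\ge\tau_{a-1}/64\gtrsim c^{-1/\nu}.
\]
Since $\|x_c-x_*\|\gtrsim|t_c|\ge\tau_c/4$, this proves (a).

(b) By \eqref{taylor}, $\rho_c=1$. By symmetry GPA preserves $\Delta'$, and near $x_*$ it is an analytic map $(t,w)\mapsto(t^+,w^+)$. The eigenvalues of its derivative at $x_*$ lie in $(0,2)$. The eigenvalue $1$ is simple, with the $t$-axis as its eigenspace. In this situation the center manifold theorem for maps \cite{Carr} gives a locally invariant $C^1$ curve $w=\chi(t)$ with $\chi(0)=\chi'(0)=0$.

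By the chain rule, there is a symmetric positive definite matrix $A$ such that
\[
 \begin{pmatrix}t^+-t\\ w^+-w\end{pmatrix}=-(A+o(1))\begin{pmatrix}Nt^{N-1}\\ \nabla B(w)\end{pmatrix}.
\]
The $w$-block of $A$ is invertible and $B$ is nondegenerate. Hence
\[
 \|w\|\lesssim\|w^+-w\|+|t|^{N-1},\qquad|t^+-t|\lesssim\|w\|+|t|^{N-1}.
\]
On the curve, $\|w^+-w\|=o(|t^+-t|)$. So both $w$ and $t^+-t$ are $O(|t|^{N-1})$ there, and $f(x_*)-f=(1+o(1))t^N$.

Start on the curve with small $t_0\ne0$. As $f$ increases, the orbit stays on the curve and close to $x_*$. Its limit points are critical, so it converges to $x_*$. Finally, $|t_{c+1}|\ge|t_c|-O(|t_c|^{N-1})$, so $|t_c|^{-(N-2)}$ grows by $O(1)$ per iteration. This proves (b).
\end{proof}

By \eqref{DK} and Lemma~\ref{lem:rate}, GPA satisfies $\|x_c-x_*\|=O(c^{-1/(R(n)-2)})$ for every $r\ge3$. Theorem~\ref{thm:slow} shows that the exponential dependence on $n$ in this bound cannot be avoided.

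\subsection{Sparse hypergraphs}

The hypergraphs above are dense. A bound on the degrees restores an exponent independent of $n$, in every uniformity.

\begin{Prop}\label{prop:sparse}
Let $G$ be an $r$-graph, $r\ge3$, in which each vertex lies in at most $D$ edges. Put $N=R(2D(D+r-1))$. Every local maximizer $x_*$ has exponent $1-1/N$. Hence $\|x_c-x_*\|=O(c^{-1/(N-2)})$ whenever GPA converges to $x_*$.
\end{Prop}
\begin{proof}
We have $f(x_*)>0$, because $f$ is positive at all points of full support. Let $S=\supp x_*$ and $J=\{i:\partial_if(x_*)=rf(x_*)\}\supseteq S$. Near $x_*$, the function $s$ is bounded away from zero on points whose support is not contained in $J$. By \eqref{DK} and Lemma~\ref{lem:rate}, it suffices to show that $|J|\le2D(D+r-1)$.

Let $H$ be the $S\times S$ block of $\nabla^2f(x_*)$. It has zero diagonal, it is negative semidefinite on $\one^\perp$, and $Hx_*$ is a multiple of $\one$ by Euler's identity. If $H_{il}=0$, then $d=e_i-e_l$ has $d^THd=0$. So $Hd$ is orthogonal both to $\one^\perp$ and to $x_*$, and columns $i$ and $l$ of $H$ coincide.

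Choose distinct $i,j$ in an edge contained in $S$, so that $H_{ij}>0$. Then each $l\in S$ has $H_{il}>0$ or $H_{jl}>0$, and so shares an edge with $i$ or $j$. This gives $|S|\le2(r-1)D$. Each vertex of $J\setminus S$ lies in an edge whose other $r-1$ vertices are in $S$. There are at most $D|S|/(r-1)\le2D^2$ such edges.
\end{proof}

\section{Conclusions}

For $3$-graphs, the convergence rate of gradient projection no longer has to be stated through an unknown exponent. The original algorithm has the optimal orders $c^{-3}$ and $c^{-1}$ at local maximizers, and one trust-region subproblem per iteration makes the convergence linear in all cases. Neither statement extends to $r\ge4$. Our proofs use compactness and give no estimate of the convergence factor in Theorem~\ref{thm:linear}. Bounding this factor in terms of $G$, and measuring the practical cost of the curvature step, remain to be done.

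\end{document}
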